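# Beyond Betting with SLATE: Sequential, Nonparametric Tests for Means of Many Data Streams at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential tests of a convex hypothesis on the means of $W$ bounded i.i.d. streams sampled by an unknown adaptive policy. Cho, Gan and Kallus (2024) gave a level-$\alpha$ test of power one for this problem. Tests based on $\mathrm{KL}_{\inf}$ are also optimal as $\alpha\to0$, but their overhead is linear in $W$. We introduce a test built on *sequential layered truncation estimates* (SLATE). For a hypothesis about $d$ linear functionals of the means, SLATE rejects with high probability once the Kullback–Leibler information against it reaches
$$\log(1/\alpha)+\tilde O\Big(\sqrt{W(d+\log(1/\alpha))}\Big),$$
for all bounded distributions and all policies. The leading constant is exact, and the second term is minimax optimal up to logarithmic factors when $\log(1/\alpha)\le W$. We also show that testing by betting cannot achieve this: every such test needs information $\Omega(W)$ in the worst case, even when $d=1$.

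## 1. Introduction

Sequential experiments often collect many streams of data to answer a question about a few aggregates. A mobile health trial follows many users and asks whether an intervention helps on average. An audit samples many strata and asks whether a total exceeds a limit. The analyst watches the data as they arrive, and may not know the rule that decides which stream is sampled next.

A test for such experiments should meet three requirements:

- **(a)** It controls the type-I error at all times, for all bounded distributions and all sampling policies.
- **(b)** It rejects a false hypothesis at the speed set by the actual distributions, including those with small variance or rare events.
- **(c)** It pays as little as possible for the number $W$ of streams.

The PEAK test of Cho et al. (2024) averages one betting process per stream. It meets (a) and has power one against a misspecified mean vector (their Theorems 3 and 4), but comes with no bound on the rejection time. Tests based on the empirical $\mathrm{KL}_{\inf}$ meet (b) as $\alpha\to0$ (Agrawal et al., 2021; Jourdan et al., 2022). Applied to $W$ streams, they use thresholds of the form $\log(1/\alpha)+\Theta(W\log t)$. We show that the linear cost in $W$ is unavoidable for betting methods and avoidable for other tests.

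**Contributions.** (1) We construct a single-stream estimate whose error is a martingale of small variance plus a bias that $\mathrm{KL}_{\inf}$ already accounts for. (2) Summing these estimates gives SLATE, which (i) has level $\alpha$, (ii) has power one for closed convex hypotheses, and (iii) satisfies a finite-time bound with overhead of order $\sqrt{Wd}$, up to logarithms. (3) We prove that no test improves this overhead beyond logarithmic factors, and that betting tests need $\Omega(W)$.

**Outline.** Section 2 gives the model and reviews earlier work. Section 3 treats one stream. Section 4 defines SLATE and states the main theorem, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2. Problem Formulation and Related Work

Stream $a\in[W]$ is an i.i.d. sequence with unknown law $P_a$ on $[0,1]$ and mean $\mu_a$. The streams are independent. At time $t$, a policy chooses $A_t$ using the history and independent randomness. We then observe the next unread entry $X_t$ of stream $A_t$. Let $N_t=(N_t(a))_a$ be the vector of counts and $\mathcal F_t$ the observed history. This is the model of Cho et al. (2024).

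A hypothesis is a nonempty closed convex set $R\subseteq[0,1]^W$, with support function $h_R(b)=\max_{m\in R}b\cdot m$. It has *dimension* $d\ge1$ if there is a $d$-dimensional subspace $V$ such that, for $m\in[0,1]^W$, membership in $R$ depends only on the orthogonal projection $\Pi m$ onto $V$. We may always take $d=W$, and a half-space has $d=1$.

A test $T_t\in\{0,1\}$ has level $\alpha$ if $\mathbb P(\exists t:T_t=1)\le\alpha$ for all policies and all laws with $\mu\in R$. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1 Information Against a Hypothesis

Let $\mathrm{KL}_{\inf}(P,m)$ be the infimum of $\mathrm{KL}(P\|Q)$ over laws $Q$ on $[0,1]$ with mean $m$. It is convex in $m$. For $m\in(0,1)$, the duality of Honda and Takemura (2010) gives
$$\mathrm{KL}_{\inf}(P,m)=\max_{-1/(1-m)\le\lambda\le1/m}\mathbb E_P\log\big(1+\lambda(X-m)\big).\tag{1}$$
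In particular,
$$\mathrm{KL}_{\inf}(P,m)\le\log(1/s)\quad\text{for } m\in[s,1-s].\tag{2}$$

**Definition 1 (Information).** For $n\in[0,\infty)^W$, with the convention $0\cdot\infty=0$,
$$I(n)=\inf_{m\in R}\sum_a n_a\,\mathrm{KL}_{\inf}(P_a,m_a).$$

This is the benchmark for requirement (b). A level-$\alpha$ test with power $1-\beta$ at fixed counts $n$ must satisfy
$$I(n)\ge(1-\beta)\log(1/\alpha)-\log2,\tag{3}$$
by the data-processing inequality (Kaufmann et al., 2016). We ask how much information suffices.

### 2.2 Testing by Betting for Multiple Streams

Betting tests multiply factors $1+\lambda_t(X_t-m_{A_t})$ with predictable $\lambda_t$, mix the products, and apply Ville's inequality (Waudby-Smith and Ramdas, 2024). Their validity therefore extends beyond the i.i.d. model.

**Definition 2 (Martingale-Valid Test).** A test is *martingale-valid* at level $\alpha$ if it ever rejects with probability at most $\alpha$ whenever $X_t\in[0,1]$ and, for some $m\in R$, $\mathbb E[X_t\mid\mathcal F_{t-1},A_t]=m_{A_t}$ for all $t$.

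This class contains PEAK, union bounds over betting confidence sequences, and products of universal portfolios (Orabona and Jun, 2024). It also contains the $\mathrm{KL}_{\inf}$ rules cited above.

Kaufmann and Koolen (2021) obtain iterated-logarithm thresholds for exponential families. These remain linear in the number of streams that the hypothesis involves. Spertus et al. (2024) develop betting tests for stratified means. Recent optimality theory fixes the instance and identifies the leading constant (Agrawal et al., 2025; Sandoval et al., 2026; Degenne and Serré, 2026).

For one stream, Clerico (2024) shows that betting gives the optimal class of e-variables under a conditional-mean assumption, but not under the i.i.d. assumption. Our results show that with many streams this distinction has a polynomial cost.

## 3. Estimates for a Single Stream of Data

Fix one stream with law $P$ and mean $\mu$. Fix a *horizon* $H=2^J\ge W$ with $J\in\{4,8,16,\dots\}$, and a weight $b$ with $|b|\le H^3$. We want a lower estimate of $b\mu$. In the dual form of Definition 1, a stream with count $x$ contributes
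$$\Phi(b,x)=\inf_{m\in[0,1]}\{bm+x\,\mathrm{KL}_{\inf}(P,m)\}\le b\mu .$$
An estimate may therefore be biased down to about $\Phi$ without losing information.

Put $b_-=\min(b,0)$ and $Y_i=bX_i-b_-\in[0,|b|]$, where $i$ counts observations of this stream. For each level $j=0,\dots,J$, let
$$Y^{(j)}=Y\wedge2^j,\qquad \theta_j=\mathbb EY^{(j)},\qquad u_j=2^{-j}\,\mathrm{Var}(Y^{(j)}).$$
For $j\ge1$, the first $2^j$ observations give the unbiased estimates
$$\hat\theta_j=2^{-j}\sum_{i\le2^j}Y_i^{(j)},\qquad \hat u_j=4^{-j}\sum_{i\le2^{j-1}}\big(Y^{(j)}_{2i}-Y^{(j)}_{2i-1}\big)^2 .$$

**Definition 3 (Layered Estimate).** Let $v=2400J^2$. Level $0$ is *open*. Level $j\ge1$ is open if $\hat u_j\le v$, and *closed* otherwise.

Set $f_1(y)=y\wedge1$. For each open level $j\ge1$, let $j^-$ be the largest open level below $j$, and set
$$f_i(y)=2^{-j}\big(y\wedge2^j-y\wedge2^{j^-}\big)\qquad\text{for }2^j<i\le2^{j+1}.$$
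All other $f_i$ are zero.

Let $j(N)$ be the largest $j\le J$ with $2^{j+1}\le N$, and put $j(1)=0$. Define $F_0(b)=b_-$ and, for $N\ge1$,
$$F_N(b)=b_-+\begin{cases}\sum_{i\le N}f_i(Y_i)&\text{if level }j(N)\text{ is open},\\[2pt] \hat\theta_{j(N)}-\hat u_{j(N)}/8&\text{if it is closed}.\end{cases}$$

Each $f_i$ depends only on earlier observations and takes values in $[0,1]$. Hence
$$S_N=\sum_{i\le N}\big(f_i(Y_i)-Pf_i\big)$$
is a martingale, where $Pf_i$ is the integral of $f_i$ against the law of $Y$.

The estimate cuts $Y$ into layers and measures different layers on different observations. The layer means add up correctly because all observations have the same law. This is the step that a martingale-valid test cannot take.

The ingredients have classical sources. Checking the variance before estimating follows Stein (1945). Truncation at a growing level is used by Bubeck et al. (2013), and telescoping over levels by Giles (2008). Deshpande et al. (2018) use predictable weights to remove the bias of adaptive sampling.

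Define $\Psi_N(b)=b_-+\theta_{j(N)}-u_{j(N)}/4$ for $N\ge1$, and $\Psi_0(b)=b_-$. Lemma 1 (proof in Appendix A.1) places the estimate between $\Psi_N(b)$ and $b\mu$, up to $S_N$ and a rare error.

**Lemma 1 (Sandwich Bound).** There is a random variable $D\ge0$, determined by the stream, such that for all $N\ge0$,
$$\Psi_N(b)+S_N-D\le F_N(b)\le b\mu+S_N+D .$$
Moreover $\mathbb E e^{D/(120J)}\le1+1/W$, and the predictable variation satisfies $\langle S\rangle_\infty\le7200J^3+JD$.

Lemma 2 (proof in Appendix A.2) shows that the bias costs only a logarithmic factor in the sample size.

**Lemma 2 (Truncation Preserves Information).** For $0\le N\le H$,
$$\Psi_N(b)\ge\Phi\big(b,\,N/(400J)\big).$$

## 4. Tests for Many Streams

For each horizon $H$, take an $H^{-3}$-net of the $\ell_1$ unit sphere of $V$, in the $\ell_1$ norm, with at most $(3H^3)^d$ points. Let $\mathcal B_H$ consist of these points multiplied by $1,2,4,\dots,H^3$. Then $|\mathcal B_H|\le H^{5d}$.

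For $b\in\mathcal B_H$, sum the layered estimates of the streams:
$$\mathbf F_t(b,H)=\sum_aF^a_{N_t(a)}(b_a).$$
Define the threshold
$$r_H(\delta)=170\sqrt{WJ^3L}+500JL,\qquad L=\log(1/\delta)+5dJ .$$

Fix a parameter $\rho\in(0,1/2]$, and let $H_t$ be the smallest horizon that is at least $\max(W,t,1/\rho)$. Let $Z_t$ be $I(N_t)$ with each $P_a$ replaced by its empirical law at time $t$.

**Definition 4 (SLATE).** The test $T_t(R,\alpha)$ equals $1$ from the first time $t$ at which either
$$\mathbf F_t(b,H)-h_R(b)>r_H(\alpha/2)\quad\text{for some }H\le H_t,\ b\in\mathcal B_H,\tag{4}$$
or
$$Z_t\ge\log(2/\alpha)+W\log(t+1).\tag{5}$$

Rule (5) is the known $\mathrm{KL}_{\inf}$ test, and it handles very small $\alpha$. The improvement in $W$ comes from rule (4).

**Why does the square root appear?** A confidence bound subtracts a margin from each stream, and these margins add up linearly. SLATE subtracts a margin only from streams whose variance is so large that $\Phi$ already includes it. The other streams contribute martingale errors, which largely cancel.

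### 4.1 Theoretical Guarantees

Theorem 1 (proof in Appendix B.2) recovers the guarantees of Cho et al. (2024) and extends power one to composite hypotheses.

**Theorem 1 (Correctness and Power One).** SLATE has level $\alpha$. Let $\mathcal A$ be the set of streams sampled infinitely often. Almost surely, if no $m\in R$ agrees with $\mu$ on $\mathcal A$, then SLATE rejects in finite time.

Our main result (proof in Appendix B.3) says when the rejection occurs. Write $\Lambda_t=\log(2Wt/\rho)$.

**Theorem 2 (Finite-Time Rejection).** Let $R$ have dimension $d$ and contain a point of $[\rho,1-\rho]^W$. Fix any laws $P_a$, any policy, and $\alpha,\beta\in(0,1)$. With probability at least $1-\beta$, we have $T_t(R,\alpha)=1$ at every time $t$ with
$$I(N_t)\ \ge\ \log\frac1\alpha+C\Lambda_t^3\sqrt{\Big(W+\log\frac1\beta\Big)\Big(d+\log\frac1{\alpha\beta}\Big)} .$$

The condition uses the realized counts and needs no lower bound on variances or sampling probabilities. If $N_t(a)\ge w_at$ for all $a$, then $I(N_t)\ge tI(w)$. For fixed $\beta$ and $d$, the sample size that suffices is then
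$$\frac{\log(1/\alpha)+\tilde O\big(\sqrt{W\log(e/\alpha)}\big)}{I(w)} .$$

Some condition like the one involving $\rho$ is needed. For $R=\{0\}$ and a Bernoulli stream with tiny positive mean, the information is infinite although the observations are very likely all zero.

### 4.2 Examples and Computation

**Example 1: average effects.** The hypothesis that a weighted average of effects across strata is nonpositive has $d=1$ and $\rho=1/2$. Here $\mathcal B_H$ has $2(3J+1)$ elements. Each estimate takes amortized constant time per observation, so running rule (4) through time $t$ costs $O(t\Lambda_t)$ arithmetic operations after initialization.

**Example 2: the best of several treatments.** Suppose $k$ treatments are each observed in $W/k$ strata. The hypothesis that a given treatment has the largest average has dimension at most $k$. For fixed $\alpha$ and $\beta$, the overhead is $\tilde O(\sqrt{Wk})$.

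In general, rule (4) takes polynomial time for fixed $d$, given access to $h_R$, but its cost is exponential in $d$. Rule (5) is a convex program.

## 5. Lower Bounds

By (3), the coefficient of $\log(1/\alpha)$ in Theorem 2 cannot be reduced. Theorem 3 (proof in Appendix C.1) shows that the second term is also necessary, up to the factor $\Lambda_t^3$. It uses no adaptivity.

**Theorem 3 (All Tests).** Let $1\le d\le W$ and $e^{-W}\le\alpha\le1/20$. There is a hypothesis $R$ of dimension $d$, containing $(\frac12,\dots,\frac12)$, with the following property. For every level-$\alpha$ test there are laws $P_a$ with
$$I(1,\dots,1)\ge c\sqrt{W(d+\log(1/\alpha))}$$
under which the test rejects with probability at most $1/2$ during one pass through the streams.

Theorem 4 (proof in Appendix C.2) shows that no choice of bets, and no way of merging them, can give Theorem 2.

**Theorem 4 (Betting Tests).** Let $W\ge300$ and let $\nu\ge1$ be an integer. There is $\rho\in[1/(200W\nu),1/2]$ such that the following holds for the half-space $R=\{m:\sum_am_a\le W\rho\}$. For every martingale-valid level-$\alpha$ test, there are i.i.d. streams and a nonadaptive policy with counts $n$ such that
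$$\min_an_a\ge\nu,\qquad\sum_an_a\le C(W\nu)^4,\qquad I(n)\ge W/20,$$
and the test rejects by time $\sum_an_a$ with probability at most $\alpha+0.05$.

On these instances $\Lambda_t=O(\log(W\nu))$. Fix $\alpha$ and let $\nu$ grow at most polynomially in $W$. By Theorem 2, the power of SLATE tends to one as $W\to\infty$, while the power of the betting test stays at most $\alpha+0.05$.

## 6. Conclusions and Future Directions

For hypotheses of dimension $d$ on $W$ bounded i.i.d. streams, the information needed at fixed error probabilities is $\tilde\Theta(\sqrt{Wd})$ in the worst case. This holds even under an unknown adaptive policy. Betting tests need $\Omega(W)$ already for half-spaces.

SLATE requires identically distributed observations within each stream, whereas PEAK stays valid under constant conditional means. Theorem 4 shows that the improvement is impossible under that weaker assumption. Our constants and logarithmic factors are not optimized, and we make no claim of a numerical advantage at moderate $W$. Removing the logarithms and obtaining a running time polynomial in $d$ remain open.

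## Appendix

We use two standard inequalities.

**Bernstein.** A sum of independent $[0,1]$-valued variables with total variance at most $u$ deviates from its mean by more than $\sqrt{2ux}+2x/3$ with probability at most $2e^{-x}$.

**Freedman (1975).** Let $S$ be a martingale starting at zero with increments in $[-1,1]$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-x}$,
$$|S_N|\le\lambda\langle S\rangle_N+x/\lambda\quad\text{for all }N.\tag{6}$$
This is Ville's inequality for the supermartingales $\exp(\pm\lambda S_N-\lambda^2\langle S\rangle_N)$.

## A. Proofs for Section 3

### A.1 Proof of Lemma 1

Define
$$\Xi=\max_{1\le j\le J}\Big(\max\{|\hat\theta_j-\theta_j|,\,|\hat u_j-u_j|\}-\frac{u_j}{64}\Big)_+,\qquad D=\Big(\sup_N|S_N|+2\Xi-\frac v{10}\Big)_+ .$$
For $j\ge1$, the definition of $\Xi$ gives
$$\tfrac{64}{65}(\hat u_j-\Xi)\le u_j\le\tfrac{64}{63}(\hat u_j+\Xi).\tag{7}$$

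**Step 1: the sandwich.** The case $N=0$ is immediate. Let $N\ge1$ and $j=j(N)$.

Suppose level $j$ is open. The nonnegative functions $f_i$ telescope, so $y\wedge2^j\le\sum_{i\le N}f_i(y)\le y$ for all $y\ge0$. Integrating gives
$$\theta_j\le F_N(b)-b_--S_N\le\mathbb EY=b\mu-b_-,$$
which implies the claim.

Suppose level $j$ is closed, so $\hat u_j>v$. By (7),
$$F_N(b)-b_--\theta_j\le\frac{u_j}{64}+\Xi-\frac{\hat u_j}8\le-\frac{\hat u_j}{10}+2\Xi,$$
$$F_N(b)-\Psi_N(b)\ge\frac{15u_j}{64}-\Xi-\frac{\hat u_j}8\ge\frac{\hat u_j}{10}-2\Xi .$$
The claim follows because $\hat u_j/10-2\Xi\ge|S_N|-D$ and $\theta_j\le\mathbb EY$.

**Step 2: the variation.** The layer $Y\wedge2^j-Y\wedge2^{j^-}$ is a 1-Lipschitz function of $Y^{(j)}$. An open level $j\ge1$ therefore adds at most $u_j$ to $\langle S\rangle_\infty$. Level $0$ adds at most $1/4$. By (7),
$$\langle S\rangle_\infty\le2J(v+\Xi).\tag{8}$$
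Since $2\Xi\le v/10+D$, this is at most $3Jv+JD=7200J^3+JD$.

**Step 3: the tail of $D$.** Both $\hat\theta_j$ and $\hat u_j$ are sums of independent $[0,1]$-valued variables with total variance at most $u_j$. Since $\sqrt{2ux}+2x/3\le u/64+33x$, Bernstein's inequality gives $\mathbb P(\Xi>33x)\le4Je^{-x}$.

Apply (6) with $\lambda=1/(40J)$, and use (8) and $J\ge4$. With probability at least $1-5Je^{-x}$,
$$\sup_N|S_N|+2\Xi\le\frac v{20}+68x+40Jx\le\frac v{20}+60Jx .$$
Take $x=z+2J$ with $z\ge0$. We have $v/20=120J^2$ and $5JW\le5J2^J\le e^{2J}$. Hence $\mathbb P(D>60Jz)\le e^{-z}/W$, and
$$\mathbb Ee^{D/(120J)}\le1+\frac1W\int_0^\infty\tfrac12e^{-z/2}\,dz=1+\frac1W.\qquad\square$$

### A.2 Proof of Lemma 2

For $N=0$, both sides equal $b_-$. Otherwise let $M=2^{j(N)}\ge N/4$, so that $x=N/(400J)\le M/(100J)$. Write $U=Y\wedge M$ and $\sigma^2=\mathrm{Var}(U)$. We must show
$$\Phi(b,x)-b_-\le\mathbb EU-\sigma^2/(4M).$$

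Let $w>0$ be a function of $X$ with $\mathbb Ew\le1$. Complete $wP$ to a probability law $Q$ by placing the missing mass at an endpoint of $[0,1]$ where $Y=0$. Then $\mathrm{KL}(P\|Q)\le-\mathbb E\log w$, so
$$\Phi(b,x)-b_-\le\mathbb E[wY]-x\,\mathbb E\log w.\tag{9}$$

**Case 1: $\mathbb EU>M/2$.** Take $w=\min\{1,M/(8Y)\}$. Then $-\log w\le\log(8H^3)\le3J$, so (9) is at most $M/8+3M/100$. On the other hand, $\mathbb EU-\sigma^2/(4M)\ge M/2-M/16$.

**Case 2: $\mathbb EU\le M/2$.** Take
$$w=\Big(1-\frac{U-\mathbb EU}{2M}\Big)\min\Big\{1,\frac MY\Big\}.$$
Then $\mathbb Ew\le1$ and $\mathbb E[wY]=\mathbb EU-\sigma^2/(2M)$. Chebyshev's inequality gives $\mathbb P(Y>M)\le4\sigma^2/M^2$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,
$$-\mathbb E\log w\le\frac{\sigma^2}{4M^2}+3J\,\mathbb P(Y>M)\le\frac{13J\sigma^2}{M^2}.$$
Multiplied by $x$, this is at most $\sigma^2/(4M)$. Now (9) gives the claim. $\square$

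## B. Proofs for Section 4

### B.1 Three Lemmas

**Lemma 3 (Uniform Sandwich).** Under any policy, with probability at least $1-\delta$, for all $t$, all horizons $H$ and all $b\in\mathcal B_H$,
$$\sum_a\Psi^a_{N_t(a)}(b_a)-r_H(\delta)\le\mathbf F_t(b,H)\le b\cdot\mu+r_H(\delta).$$

*Proof.* Fix $H$ and $b$. Let $\mathbf D=\sum_aD_a$ and $\mathbf S_t=\sum_aS^a_{N_t(a)}$.

The $D_a$ are independent, so $\mathbb Ee^{\mathbf D/(120J)}\le e$. Thus $\mathbf D\le120J(L+1)$ with probability at least $1-e^{-L}$.

Given $\mathcal F_{t-1}$ and $A_t$, the observation $X_t$ has law $P_{A_t}$. Hence $\mathbf S$ is a martingale in the filtration $\sigma(\mathcal F_t,A_{t+1})$. Its increments lie in $[-1,1]$, and $\langle\mathbf S\rangle_\infty\le7200WJ^3+J\mathbf D$ by Lemma 1.

Apply (6) with $x=L$ and $\lambda=\min\{1/J,\sqrt{L/(7200WJ^3)}\}$. With probability at least $1-3e^{-L}$, for all $t$,
$$|\mathbf S_t|+\mathbf D\le170\sqrt{WJ^3L}+JL+2\mathbf D\le r_H(\delta).$$
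Summing Lemma 1 over streams gives the two inequalities. The total failure probability is at most $\sum_J3\cdot2^{5dJ}e^{-5dJ}\delta\le\delta$. $\square$

In the next two lemmas, fix $m^\circ\in R\cap[\rho,1-\rho]^W$.

**Lemma 4 (Duality on the Net).** Suppose $H\ge1/\rho$, $\sum_ax_a\le H/2$ and $I(x)\ge1$. Then some $b\in\mathcal B_H$ satisfies
$$g(b):=\sum_a\Phi_a(b_a,x_a)-h_R(b)\ge I(x)/2-1 .$$

*Proof.* Let $f(m)=\sum_ax_a\mathrm{KL}_{\inf}(P_a,m_a)$. Then
$$g(b)=\inf\{f(m)+b\cdot(m-m'):m\in[0,1]^W,\ m'\in R\}.$$
So $g$ is concave and 1-Lipschitz in $\ell_1$, and $g(0)=0$.

For $z\in V$, let $p(z)$ be the infimum of $f(m)$ over such pairs with $\Pi(m-m')=z$. This function is convex and nonnegative. It is finite near $0$, by taking $m'=m^\circ$ and $m=m^\circ+z$. By the definition of dimension, $p(0)=I(x)$. Let $-b^*\in V$ be a subgradient of $p$ at $0$. Then $g(b^*)\ge I(x)$, and hence $\|b^*\|_1\ge1$.

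To bound $b^*$, take $m'=m^\circ$ and $m=m^\circ-(\rho/2)\,\mathrm{sign}(b^*)$. By (2),
$$0\le g(b^*)\le\log(2/\rho)\sum_ax_a-(\rho/2)\|b^*\|_1 .$$
Since $\log(2/\rho)\le1/\rho$, we get $\|b^*\|_1\le H^3$.

Scale $b^*$ down until its norm is a power of two. By concavity, $g$ remains at least $I(x)/2$. Moving to the nearest point of $\mathcal B_H$ loses at most $1$ more. $\square$

**Lemma 5 (Lower Tail of $Z_t$).** Let $x_t=W\Lambda_t+\log(1/\delta)$. With probability at least $1-\delta$, for all $t$,
$$I(N_t)\le Z_t+C\big(\sqrt{\Lambda_tx_tZ_t}+\Lambda_tx_t\big).$$

*Proof.* Fix $t$ and a count vector $n$ with sum $t$, and write $\Lambda=\Lambda_t$. Let $f(m)=\sum_an_a\mathrm{KL}_{\inf}(P_a,m_a)$. Let $\hat f$ be its empirical version, computed from the first $n_a$ entries of each stream. Put $\varepsilon=\rho^2/t$.

*Reduction to a grid.* For $m\in R$, the point $m'=(1-\rho/t)m+(\rho/t)m^\circ$ lies in $R\cap[\varepsilon,1-\varepsilon]^W$. Convexity and (2) give $\hat f(m')\le\hat f(m)+1$.

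Convexity and (2) with $s=\varepsilon/2$ also show that $\mathrm{KL}_{\inf}(P,\cdot)$ is $2/\varepsilon^2$-Lipschitz on $[\varepsilon,1-\varepsilon]$, for every $P$. Round $m'$ to a point $m''$ of a grid in $[\varepsilon,1-\varepsilon]^W$ with mesh $\varepsilon^2/(2t)$. Then
$$\hat f(m'')\le\hat f(m)+2,\qquad f(m'')\ge I(n)-1.\tag{10}$$

*A fixed grid point.* For stream $a$, let $z=\log(1+\lambda^*(X-m''_a))$, where $\lambda^*$ attains (1). Then $\mathbb Ez=\mathrm{KL}_{\inf}(P_a,m''_a)$ and $z\le2\Lambda$. First-order optimality in the direction of $\lambda=0$ gives $\mathbb Ee^{-z}\le1$.

We use a standard moment comparison for log losses (compare Grünwald and Mehta, 2020). Let $\varphi(z)=e^{-z}-1+z$. For $s\in(0,1]$ and $z\le2\Lambda$,
$$\varphi(sz)\le2\Lambda s^2\varphi(z).$$
For $z\le0$ this follows from the power series. For $z\ge0$ it follows from $z^2/(2+z)\le\varphi(z)\le z^2/2$.

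Since $\mathbb E\varphi(z)\le\mathbb Ez$, we obtain $\mathbb Ee^{-sz}\le\exp\{-(s-2\Lambda s^2)\mathbb Ez\}$. By (1), $\hat f(m'')$ is at least the sum of these variables $z$ over all $t$ observations. Chernoff's bound with $s=\min\{1,\sqrt{x/(2\Lambda f(m''))}\}$ gives, with probability at least $1-e^{-x}$,
$$\hat f(m'')\ge f(m'')-2\sqrt{2\Lambda xf(m'')}-x.\tag{11}$$

*Union bound.* At time $t$ there are at most $e^{CW\Lambda_t}$ pairs $(n,m'')$. With $x=Cx_t$, inequality (11) therefore holds for all $t,n,m''$ with probability at least $1-\delta$. Take $n=N_t$ and $m\in R$ with $\hat f(m)\le Z_t+1$. Solving (11) for $f(m'')$ and applying (10) proves the claim. $\square$

### B.2 Proof of Theorem 1

**Level.** Let $\mu\in R$. Then $b\cdot\mu\le h_R(b)$, so by Lemma 3 rule (4) fires with probability at most $\alpha/2$.

For rule (5), consider a stream with $\mu_a\in(0,1)$. Average $\prod_{i\le N}(1+\lambda(X_i-\mu_a))$ over $\lambda$ uniform on the interval in (1). This average is a nonnegative martingale, and it is at least $1/(N+1)$ times the maximum over $\lambda$ (Cover and Ordentlich, 1996). Streams with $\mu_a\in\{0,1\}$ are constant, and their empirical $\mathrm{KL}_{\inf}$ at $\mu_a$ is zero.

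By (1), the product of these martingales is at least $e^{Z_t}(t+1)^{-W}$. Ville's inequality bounds the probability of (5) by $\alpha/2$.

**Power.** Work on the event of Lemma 3 for an arbitrary $\delta$. Suppose that $K=\{m\in[0,1]^W:m_a=\mu_a\text{ for }a\in\mathcal A\}$ is disjoint from $R$. Then $\Pi K$ and $\Pi R$ are disjoint compact convex sets. Hence some $u\in V$ with $\|u\|_1=1$ has
$$\eta:=\min_{m\in K}u\cdot m-h_R(u)>0 .$$

Given $H$, let $b\in\mathcal B_H$ be $\sqrt H$ times the net point nearest to $u$. Eventually $N_t(a)\ge2H$ for all $a\in\mathcal A$. For these streams the truncation is inactive, so $\Psi^a\ge b_a\mu_a-b_a^2/(16H)$. For every other stream, $\Psi^a\ge\min(b_a,0)$ because $u_j\le\theta_j$. Therefore
$$\mathbf F_t(b,H)-h_R(b)\ge\eta\sqrt H-2-r_H(\delta).$$
This exceeds $r_H(\alpha/2)$ for large $H$, so (4) fires. Let $\delta\to0$. $\square$

### B.3 Proof of Theorem 2

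Work on the events of Lemmas 3 and 5 with $\delta=\beta/2$. Write $\ell=\log(1/\alpha)$, $\ell'=\log(1/\beta)$ and $\Lambda=\Lambda_t$. Suppose SLATE has not rejected by time $t$. We bound $I(N_t)$ from above.

**Case 1: $\ell+\ell'\le W$.** Take $H=H_t$, so $J\le C\Lambda$, and let $x=N_t/(400J)$. Then $I(x)=I(N_t)/(400J)$. If $I(x)\ge1$, Lemmas 2, 3 and 4 give $b\in\mathcal B_H$ with
$$\mathbf F_t(b,H)-h_R(b)\ge\frac{I(N_t)}{800J}-1-r_H(\beta/2).$$
Rule (4) has not fired. So, whether or not $I(x)\ge1$,
$$I(N_t)\le800J\big(1+r_H(\alpha/2)+r_H(\beta/2)\big)\le C\Lambda^3\sqrt{W(d+\ell+\ell')}.$$
The last step uses $d+\ell+\ell'\le2W$.

**Case 2: $\ell+\ell'>W$.** Rule (5) has not fired, so $Z_t\le\ell+CW\Lambda$. Lemma 5 gives
$$I(N_t)\le\ell+C\Lambda^2\big(\sqrt{(W+\ell')\ell}+W+\ell'\big)\le\ell+C\Lambda^2\sqrt{(W+\ell')(\ell+\ell')}.$$
The last step uses $W+\ell'\le2(\ell+\ell')$.

In both cases $I(N_t)$ is below the stated threshold when its constant is large enough. $\square$

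## C. Proofs for Section 5

### C.1 Proof of Theorem 3

Split the streams into $d$ groups, each of size at least $W/(2d)$. Let $R$ require every group average to equal $1/2$. For $x\in\{0,1\}^W$, let $s_i(x)$ be the sum of $x_a-1/2$ over group $i$, and let $U(x)=\sum_i|s_i(x)|$.

If $P_a=\delta_{x_a}$, then $\mathrm{KL}_{\inf}(P_a,m_a)\ge|x_a-m_a|$. Hence $I(1,\dots,1)\ge U(x)$.

Fair coins satisfy the null. Thus any set of vectors $x$ with fair-coin probability at least $2\alpha$ contains one on which the test rejects with probability at most $1/2$. Under the laws $\delta_{x_a}$, one pass produces exactly that vector. It remains to find such sets on which $U$ is large.

**The term in $d$.** Under fair coins, let $\sigma_i^2=\mathbb Es_i^2\ge W/(8d)$. Since $\mathbb Es_i^4\le3\sigma_i^4$, Hölder's inequality gives $\mathbb E|s_i|\ge\sigma_i/\sqrt3$. Also $\mathbb EU^2\le(\sum_i\sigma_i)^2\le3(\mathbb EU)^2$. By the Paley–Zygmund inequality,
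$$\mathbb P(U\ge\mathbb EU/4)\ge3/16\ge2\alpha,\qquad\text{where }\mathbb EU\ge c\sqrt{Wd}.$$

**The term in $\ell=\log(1/\alpha)$.** If $\ell<4$, the previous bound suffices. Otherwise, split the streams afresh into $k=\lfloor\ell/4\rfloor$ groups of size at least $W/(2k)$. By the same argument and symmetry, each centered group sum exceeds $c\sqrt{W/k}$ with probability at least $3/32$.

All of them do so with probability at least $(3/32)^k\ge2\alpha$. On that event, $U\ge|\sum_a(x_a-1/2)|\ge c\sqrt{W\ell}$. Take the larger of the two bounds. $\square$

### C.2 Proof of Theorem 4

Set
$$y=\frac1{100W\nu},\qquad q=\frac1{4\nu},\qquad\rho=y(1-q),\qquad P^\circ=(1-2q)\delta_y+2q\delta_0 .$$
For a law $Q$ on $\{0,y\}$ with mean at most $\rho$, let $Q^+=(1-\varepsilon)Q+\varepsilon\delta_1$, with $\varepsilon$ chosen to make the mean equal $\rho$. Then $\varepsilon\le y$.

**The alternatives.** Independently label each stream *flat* with probability $1/3$. Flat streams have law $\delta_y$, and the others have law $(P^\circ)^+$. The policy first takes $\nu$ observations from every stream. It then continues each non-flat stream up to $N=\lceil W\nu^2/y^2\rceil$ observations. Given the labels, the streams are i.i.d., the policy is nonadaptive, and the counts satisfy the stated bounds.

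**Their information.** Suppose $k$ streams are flat. For $m\in R$, put $z_a=\mu_a-m_a$, so that $\sum_az_a\ge kyq$.

A law with mean $m_a$ gives mass at most $m_a/y$ to the point $y$. So for a flat stream,
$$\nu\,\mathrm{KL}_{\inf}(\delta_y,m_a)\ge\nu z_a/y .$$
For any other stream, Pinsker's inequality gives
$$N\,\mathrm{KL}_{\inf}(P_a,m_a)\ge2Nz_a^2\ge\frac{\nu z_a}y-\frac{\nu^2}{8Ny^2}.$$
Summing yields $I(n)\ge k/4-1/8$. This is at least $W/20$ when $k\ge W/4$. By Hoeffding's inequality, $k\ge W/4$ has probability at least $1-e^{-W/72}\ge0.98$.

**An intermediate experiment.** Draw the first $\nu$ observations of the non-flat streams from $P^\circ$ instead. This changes the law of the transcript by at most $W\nu y=0.01$ in total variation.

The modified experiment can be generated in another order. First draw the initial $\nu$ observations of each stream one at a time from their predictive laws. Next draw the labels from their posteriors. Finally continue the non-flat streams.

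Since $(1-2q)^\nu\ge1/2$, the posterior probability of being flat never exceeds $1/2$ during the first phase. Each predictive law $Q$ therefore has mean at most $y(1-q)=\rho$.

**A null experiment.** In that order of generation, replace each predictive law $Q$ by $Q^+$. If a $1$ appears in a stream during the first phase, draw its later observations from $(P^\circ)^+$ and label it non-flat. This changes the transcript by at most another $0.01$ in total variation.

Every observation now has conditional mean exactly $\rho$, and the labels are randomized choices of an adaptive policy. Since $(\rho,\dots,\rho)\in R$, a martingale-valid test rejects with probability at most $\alpha$.

The test's average rejection probability over the alternatives is thus at most $\alpha+0.02$. Some labeling with $k\ge W/4$ has rejection probability at most $(\alpha+0.02)/0.98\le\alpha+0.05$. $\square$
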